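\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{On the Dimension of Binary Cyclic Codes\\ with Large Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pang, Mahdavifar, and Pradhan constructed binary cyclic codes of length $n=2^m-1$, distance $n/2-O(n^{1-1/w})$, and dimension polylogarithmic in $n$. We ask how large the dimension of such a code can be for fixed $w$. Reed--Muller constructions reach about $n^{1-2/\sqrt{w}}$, and no code exceeds $n^{1-2/w+o(1)}$. For every real $w\geq 6$, and every large $m$ divisible by a constant that depends on $w$, we construct an explicit linear cyclic code of length $n=2^m-1$ with $n-2d\leq n^{1-1/w}$ and dimension at least $n^{1-1/w-4/(w-2)}$. The best exponent for cyclic codes is therefore $1-\Theta(1/w)$ as $w\to\infty$, with a constant between $2$ and $5+o(1)$. The main ingredient is a family of multiplicative subgroups: for each $\gamma>0$ and infinitely many $m$, we find $U\leq \F_{2^m}^*$ of order at most $2^{\gamma m}$ on which every nontrivial additive character sums to at most $|U|^{3/4}$ in absolute value. These subgroups are products of three subfields, and the estimate comes from the matrix multiplication tensor. A second construction, at odd lengths not required to be of the form $2^m-1$, exceeds the dimension given by the Carlitz--Uchiyama bound by a power of $n$ for every $w>3$.
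\end{abstract}

\section{Introduction}\label{sec:intro}

A binary $[n,k,d]$ code is a $k$-dimensional subspace of $\F_2^n$ whose nonzero words have minimum Hamming weight $d$. It is \emph{cyclic} if it is closed under the cyclic shift of coordinates. Cyclic codes in this paper are always linear. A code is \emph{$\eps$-balanced} if $|n-2\wt(c)|\leq \eps n$ for every nonzero codeword $c$, which implies $d\geq (1-\eps)n/2$.

Without the cyclic condition, the best rate $k/n$ at this distance is known up to a logarithmic factor when $\eps\geq n^{-1/2}$. The Gilbert--Varshamov (GV) argument gives $\Omega(\eps^2)$, and the linear programming bound \cite{mrrw} gives $O(\eps^2\log n)$. The GV argument is not known to work for cyclic codes. Even for constant $\eps$, it is a long-standing question whether their rate can stay bounded away from zero \cite{ekl}.

We consider the range $\eps=n^{-1/w}$, where $w\geq 2$ is a fixed real number. Let $\kappa(w)$ be the supremum of all $\kappa$ for which there are binary cyclic codes of arbitrarily large odd length $n$ with
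\begin{equation}\label{eq:kappa}
n-2d\leq n^{1-1/w}\qquad\text{and}\qquad k\geq n^{\kappa}.
\end{equation}

\subsection{Motivation}

Pang, Mahdavifar, and Pradhan \cite{pmp} study codes of distance $n/2-\Omega(\sqrt n)$, and their lower bounds come from cyclic codes of length $2^m-1$. In \cite[Sec.~III-B]{pmp} they reach distance $n/2-O(n^{2/3})$ with dimension about $\frac16\log^2 n$. The closing remark of that section extends the method to distance $n/2-O(n^{1-1/w})$ for integer $w$. The extension uses exponents of binary weight at most $w$, so the dimension remains polylogarithmic.

In this range unrestricted codes have dimension $n^{1-2/w+o(1)}$. What is left open is how far the constructions of \cite{pmp} can be improved while remaining cyclic. In particular, is there an absolute constant $C$ such that cyclic codes achieve rate $\eps^{C}$ for every $w$? We show that there is.

\subsection{Related Works}

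Duals of BCH codes give $\kappa(w)\geq 1/2-1/w$ by the Carlitz--Uchiyama bound \cite[Ch.~9]{ms}. Bhople, Cherubini, Micheli, and Pllaha \cite{bcmp}, who also take up the regime of \cite{pmp}, obtain the same exponent from multiplicative characters and enlarge their codes by concatenation. Ta-Shma \cite{tashma} constructs explicit $\eps$-balanced codes of rate $\eps^{2+o(1)}$. Neither work addresses cyclic codes. For large $w$, the best cyclic codes we know of in the literature come from projective Reed--Muller codes \cite{lachaud}. As recalled in Section~\ref{subsec:known}, they give the exponent $1-2/\sqrt w+O(1/w)$, which corresponds to a rate of about $\eps^{2\sqrt w}$.

Berlekamp and Justesen \cite{bj} built cyclic codes by concatenating Reed--Solomon codes with irreducible cyclic codes; see also \cite{jensen}. We use their idea. The weights of an irreducible cyclic code are character sums over a multiplicative subgroup, so the task is to find very small subgroups with very strong cancellation. Sum-product methods \cite{bgk,bc} give a power saving for subgroups of order $|\F|^{\gamma}$ that are not concentrated on a subfield. The saving they provide deteriorates as $\gamma\to0$, whereas we need a fixed power of the order of the subgroup.

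Our estimate borrows from algebraic complexity. The quadratic weights in the proof of Lemma~\ref{lem:trace} are those of Strassen's degeneration of the matrix multiplication tensor \cite{strassen}. Kopparty, Moshkovitz, and Zuiddam \cite{kmz} showed that such degenerations bound the codimension of the associated system of bilinear equations, and they computed this codimension for matrix multiplication. The bias of that tensor is also studied in \cite{bhhkk}. The new point here is that all character sums over a product of three subfields are governed by tensors with the same support as matrix multiplication.

\subsection{Our Contribution}

We prove the following.
\begin{itemize}
\item For even $v\geq4$ and all large multiples $m$ of $v(v^2-1)$, there is an explicit subgroup $U\leq\F_{2^m}^*$ of order at most $2^{3m/(v+1)}$ whose nontrivial additive character sums are at most $|U|^{3/4}$ in absolute value (Corollary~\ref{cor:subgroup}).
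\item For fixed $w\geq6$ and infinitely many lengths $n=2^m-1$, there are explicit $\eps$-balanced cyclic codes with $\eps=n^{-1/w}$ and rate at least $\eps^{5+8/(w-2)}$ (Theorem~\ref{thm:main}). Consequently
\[
1-\frac1w-\frac4{w-2}\;\leq\;\kappa(w)\;\leq\;1-\frac2w .
\]
\item The rate can stay polynomial in $\eps$ at lengths superpolynomial in $1/\eps$. For each integer $t\geq1$ and all small enough $\eps$, some length $2^m-1$ with $m\geq(\log\frac1\eps)^{1+t/2}$ admits an $\eps$-balanced cyclic code of rate at least $\eps^{20t+11}$ (Theorem~\ref{thm:long}).
\item For $w>3$ we have $\kappa(w)\geq\min\{1-\frac5{2w},\frac47-\frac1w\}$ (Theorem~\ref{thm:small}). This exceeds the dual BCH exponent for every exponent of $n-2d$ between $2/3$ and $1$. These codes have other odd lengths, and only a lower bound on their weights is proved.
\end{itemize}
All of these are results about cyclic codes. They do not improve the GV bound for unrestricted codes, and we obtain no new exponent for $w\leq 3$.

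\subsection{Outline of the Paper}

Section~\ref{sec:prelim} collects known bounds and a point-counting lemma. Section~\ref{sec:subgroups} constructs the subgroups. Section~\ref{sec:codes} gives the codes and compares their exponents with the earlier ones. Section~\ref{sec:conclusion} lists open questions, and the Appendix proves two standard auxiliary statements.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Logarithms are to base $2$, and $q$ is always a power of $2$. We put $[u]=\{0,1,\dots,u-1\}$. The trace from $E$ to a subfield $K$ is $\Tr_{E/K}$, and $\Tr$ is the trace to $\F_2$. We write $\psi(x)=(-1)^{\Tr(x)}$, and $\mu_N$ is the group of $N$-th roots of unity for odd $N$. The \emph{bias} of a subgroup $U\leq \F_{2^m}^*$ is
\[
\beta(U)=\max_{a\in\F_{2^m}^*}\frac1{|U|}\Bigl|\sum_{z\in U}\psi(az)\Bigr|.
\]
We repeatedly use $n-2\wt(c)=\sum_i(-1)^{c_i}$.

\subsection{Lower Bounds}\label{subsec:known}

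Identify $\F_q^{r+1}$ with $\F_{q^{r+1}}$ and let $D$ be a power of $2$ with $2\leq D<q$. To each form $P$ of degree $D$ in $r+1$ variables over $\F_q$, assign the word $(\Tr P(x))_{x\neq0}$. These words form a cyclic code of length $n=q^{r+1}-1$, because multiplication by a field element is a linear change of variables. It is a projective Reed--Muller code concatenated with a simplex code.

A nonzero $P$ vanishes on at most a fraction $D/q$ of the lines through the origin. On each remaining line, $\psi(P(x))$ sums to $-1$ over $x\neq0$. So the code is $(D/q)$-balanced and has dimension $\binom{D+r}{r}\log q$. Choosing $D/q$ of order $n^{-1/w}$ gives
\begin{equation}\label{eq:kappa0}
\kappa(w)\;\geq\;\kappa_0(w):=\max_{r\geq1}\Bigl(\frac r{r+1}-\frac rw\Bigr).
\end{equation}
The term $r=1$ is the dual BCH exponent. The maximum is attained at $r=1$ for $w\leq6$ and at $r=2$ for $6\leq w\leq12$. The inequality of arithmetic and geometric means gives $\kappa_0(w)\leq(1-w^{-1/2})^2$.

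\subsection{Asymptotic Upper Bound}

The following form of the linear programming bound is well known. Appendix~\ref{app:upper} derives it from the covering argument used in \cite{pmp}.

\begin{proposition}\label{prop:upper}
Fix $w\geq2$. A binary code with $n-2d\leq n^{1-1/w}$ has at most $2^{O(n^{1-2/w}\log n)}$ words. In particular, $\kappa(w)\leq1-2/w$.
\end{proposition}

\subsection{Common Zeros of Quadrics}

The next lemma is proved in Appendix~\ref{app:count}. Neither the polynomials nor the matrix in it need to be defined over $\F_q$.

\begin{lemma}\label{lem:count}
Let $G_1,\dots,G_R$ be polynomials of degree $2$ in $D$ variables over the algebraic closure $\overline{\F}_q$. Suppose that, for some monomial order refining the total degree, their leading monomials involve pairwise disjoint sets of variables. Then for every invertible $D\times D$ matrix $\Lambda$ over $\overline{\F}_q$,
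\[
\bigl|\{\xi\in\F_q^D: G_1(\Lambda\xi)=\dots=G_R(\Lambda\xi)=0\}\bigr|\leq 2^Rq^{D-R}.
\]
\end{lemma}

\section{Main Results - Subgroups with Small Bias}\label{sec:subgroups}

Two subfields are not enough for our purpose. For coprime $u,p\geq2$, the subgroup $\F_{q^u}^*\F_{q^p}^*$ of $\F_{q^{up}}^*$ is the set of rank-one $u\times p$ matrices over $\F_q$. For large $q$ it has about $q^{u+p-1}$ elements, while its bias is about $1/q$. We show that with three subfields the bias becomes a fixed power of the order.

\subsection{A Bilinear Trace Equation}

For positive integers $u,v,p$, define
\[
R(u,v,p)=\max_{h\in\mathbb Z}\,\bigl|\{(i,j,s)\in[u]\times[v]\times[p]: i+j+s=h\}\bigr| .
\]
The pair $(i,j)$ determines $s$, and the sum $i+j+s$ takes fewer than $u+v+p$ values. Hence
\begin{equation}\label{eq:Rbounds}
\frac{uvp}{u+v+p}\leq R(u,v,p)\leq uv .
\end{equation}

\begin{lemma}\label{lem:trace}
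Let $u,v,b,p$ be positive integers with $\gcd(u,v)=1$, $uv\mid b$, and $\gcd(b,p)=1$. Put $K=\F_{q^b}$ and $E=\F_{q^{bp}}$, and fix $a\in E^*$. If $x\in\F_{q^{up}}^*$ and $y\in\F_{q^{vp}}^*$ are independent and uniform, then
\[
\Pr\bigl[\Tr_{E/K}(axy)=0\bigr]\leq (2/q)^{R(u,v,p)} .
\]
\end{lemma}

\begin{proof}
The trace vanishes whenever $x=0$ or $y=0$, so allowing these values can only increase the probability. We therefore take $x\in\F_{q^{up}}$ and $y\in\F_{q^{vp}}$ uniform.

We first pass to Galois conjugates. For each $(i,j)\in[u]\times[v]$, fix an integer $e_{ij}$ congruent to $i$ modulo $u$ and to $j$ modulo $v$. For $s\in[p]$, let $\sigma_{ijs}$ be the automorphism $z\mapsto z^{q^e}$ of $E$, where $e\equiv e_{ij}\pmod b$ and $e\equiv s\pmod p$.

The residue of $e$ modulo $up$ depends only on $(i,s)$, and its residue modulo $vp$ depends only on $(j,s)$. We may thus write
\[
\sigma_{ijs}(x)=X_{is},\qquad \sigma_{ijs}(y)=Y_{js},\qquad \sigma_{ijs}(a)=a_{ijs}\neq0 .
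\]
The $X_{is}$ are the images of $x$ under the $up$ distinct automorphisms of $\F_{q^{up}}$ over $\F_q$, and similarly for the $Y_{js}$. Let $D=up+vp$, and let $\xi\in\F_q^D$ list the coordinates of $x$ and $y$ in fixed bases over $\F_q$. Then $(X,Y)=\Lambda\xi$ for a matrix $\Lambda$ over $E$, which is invertible by the linear independence of distinct automorphisms.

For fixed $(i,j)$, the automorphisms $\sigma_{ijs}$ with $s\in[p]$ form a coset of the Galois group of $E/K$. So
\begin{equation}\label{eq:G}
G_{ij}(X,Y):=\sum_{s\in[p]}a_{ijs}X_{is}Y_{js}
\end{equation}
is a conjugate of $\Tr_{E/K}(axy)$, and it vanishes when that trace does.

Now regard $X_{is}$ and $Y_{js}$ as indeterminates. Let $h$ attain the maximum in the definition of $R=R(u,v,p)$, and assign the integer weights
\[
\omega(X_{is})=s^2+2s(i-h),\qquad \omega(Y_{js})=2sj ,
\]
extended additively to monomials. Order monomials first by total degree. Within a degree, declare the monomial of smaller weight to be the larger one, and break remaining ties lexicographically. This is a monomial order refining the total degree. We have
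\begin{equation}\label{eq:weight}
\omega(X_{is}Y_{js})=(i+j+s-h)^2-(i+j-h)^2 .
\end{equation}

Let $I$ be the set of pairs $(i,j)$ with $h-i-j\in[p]$, so that $|I|=R$. All coefficients in \eqref{eq:G} are nonzero. Hence, by \eqref{eq:weight}, the leading monomial of $G_{ij}$ for $(i,j)\in I$ is $X_{is}Y_{js}$ with $s=h-i-j$. On the plane $i+j+s=h$, each of the pairs $(i,s)$ and $(j,s)$ determines the whole triple. No variable therefore occurs in two of these $R$ leading monomials. By Lemma~\ref{lem:count}, at most $2^Rq^{D-R}$ of the $q^D$ vectors $\xi$ satisfy all the equations.
\end{proof}

\subsection{Products of Subfields}

\begin{theorem}\label{thm:subgroup}
Let $t\geq1$, let $u,v,p_1,\dots,p_t$ be pairwise coprime positive integers, and let $F=\F_{q^{uvp_1\cdots p_t}}$. The subgroup
\[
U=\F_{q^{uv}}^*\prod_{r=1}^t\F_{q^{up_r}}^*\,\F_{q^{vp_r}}^*
\]
of $F^*$ satisfies
\[
\beta(U)\leq\sum_{r=1}^t(2/q)^{R(u,v,p_r)} .
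\]
If $t=1$ and $p=p_1$, then
\begin{equation}\label{eq:order}
|U|=\frac{(q^{uv}-1)(q^{up}-1)(q^{vp}-1)(q-1)}{(q^u-1)(q^v-1)(q^p-1)} .
\end{equation}
\end{theorem}

\begin{proof}
Put $F_r=\F_{q^{uvp_1\cdots p_r}}$ for $0\leq r\leq t$. Choose $z_0\in F_0^*$, $x_r\in\F_{q^{up_r}}^*$, and $y_r\in\F_{q^{vp_r}}^*$ independently and uniformly. Multiplication is a surjective homomorphism onto $U$, so $z=z_0\prod_r x_ry_r$ is uniform in $U$.

Given $a\in F^*$, define $a_t=a$ and
\[
a_{r-1}=\Tr_{F_r/F_{r-1}}(a_rx_ry_r)\qquad (r=t,\dots,1).
\]
The elements $z_0,x_1,y_1,\dots,x_{r-1},y_{r-1}$ lie in $F_{r-1}$. Transitivity of the trace thus gives $\Tr_{F/\F_2}(az)=\Tr_{F_0/\F_2}(a_0z_0)$. Writing $P=\Pr[a_0=0]$ and averaging over $z_0$, we get
\begin{equation}\label{eq:mean}
\mathbb E\,\psi(az)=P-\frac{1-P}{q^{uv}-1}.
\end{equation}

The element $a_r$ is independent of $(x_r,y_r)$. Lemma~\ref{lem:trace}, applied to $F_r/F_{r-1}$, shows that the event ``$a_r\neq0$ and $a_{r-1}=0$'' has probability at most $(2/q)^{R(u,v,p_r)}$. Summing over $r$ bounds $P$, and hence bounds \eqref{eq:mean} from above. For the bound from below, \eqref{eq:Rbounds} gives
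\[
\frac1{q^{uv}-1}\leq(2/q)^{uv}\leq(2/q)^{R(u,v,p_1)} .
\]

For $t=1$, the order of $U$ is the least common multiple of $q^{uv}-1$, $q^{up}-1$, and $q^{vp}-1$. Their pairwise greatest common divisors are $q^u-1$, $q^v-1$, and $q^p-1$, and the greatest common divisor of all three is $q-1$. Inclusion--exclusion on the exponent of each prime gives \eqref{eq:order}.
\end{proof}

\begin{corollary}\label{cor:subgroup}
Let $v\geq4$ be even, $q=2^f$, and $m=fv(v^2-1)$. The subgroup
\[
U=\F_{q^{v(v-1)}}^*\;\F_{q^{v^2-1}}^*\;\F_{q^{v(v+1)}}^*\leq\F_{2^m}^*
\]
satisfies
\begin{equation}\label{eq:Uv}
|U|\leq q^{3v^2-3v}=2^{3m/(v+1)},\qquad \beta(U)\leq(2/q)^{3v^2/4-1}.
\end{equation}
If $f\geq2v$, then $\bigl|\sum_{z\in U}\psi(az)\bigr|\leq|U|^{3/4}$ for every $a\in\F_{2^m}^*$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:subgroup} with $t=1$, $u=v-1$, and $p=v+1$. The three integers are pairwise coprime because $v$ is even. By \eqref{eq:order},
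\[
|U|\leq q^{3v^2-3v}\,\frac{1-q^{-1}}{(1-q^{-u})(1-q^{-v})(1-q^{-p})}.
\]
The denominator is at least $1-3q^{-3}\geq1-q^{-1}$, which gives the first bound.

Take $h=3v/2-1$. A pair $(i,j)\in[v-1]\times[v]$ fails to have $h-i-j\in[v+1]$ exactly when $i+j\leq v/2-2$ or $i+j\geq3v/2$. There are $\binom{v/2}{2}$ pairs of the first kind and $\binom{v/2-1}{2}$ of the second. Hence
\[
R(v-1,v,v+1)\geq v(v-1)-(v/2-1)^2=3v^2/4-1,
\]
which gives the second bound.

If $f\geq2v$, then $f(3v/4-1)\geq3v^2/4-1$. Therefore $\beta(U)\leq q^{-(3v^2-3v)/4}\leq|U|^{-1/4}$.
\end{proof}

\begin{remark}\label{rem:sharp}
For fixed $v$, the power of $q$ in the bias bound \eqref{eq:Uv} is exact. Take $a=1$, and expand $x$ and $y$ using a pair of trace-dual bases of $\F_{q^{v+1}}$. The trace equation becomes $XY=0$, where $X$ and $Y$ are matrices over $\F_q$ of sizes $(v-1)\times(v+1)$ and $(v+1)\times v$. A fraction $\Theta(q^{-(v^2/4-1)})$ of the matrices $X$ have rank $v/2$, and each of them annihilates a fraction $q^{-v^2/2}$ of the matrices $Y$. By \eqref{eq:mean}, $\beta(U)=\Theta(q^{-(3v^2/4-1)})$ as $q\to\infty$.
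\end{remark}

\section{Main Results - Cyclic Codes}\label{sec:codes}

\subsection{Cyclic Codes of Length $2^m-1$}

The following is a trace form of cyclic concatenation \cite{bj,jensen}. It does not require the inner and outer lengths to be coprime.

\begin{lemma}\label{lem:outer}
Let $n=2^m-1$ and $0<\eps<1$. Let $U\leq\F_{2^m}^*$ have order $\ell$ and bias at most $\eps/2$. Then the words
\begin{equation}\label{eq:code}
c_g=\bigl(\Tr(x\,g(x^{\ell}))\bigr)_{x\in\F_{2^m}^*},\qquad g\in\F_{2^m}[T],\quad \deg g\leq\frac{\eps n}{2\ell},
\end{equation}
form an $\eps$-balanced cyclic code of dimension at least $\eps nm/(2\ell)$.
\end{lemma}

\begin{proof}
List the coordinates as powers of a primitive element $\alpha$. The cyclic shift replaces $g(T)$ by $\alpha g(\alpha^\ell T)$, so the code is cyclic.

Let $g\neq0$. The map $x\mapsto x^\ell$ is constant on each coset of $U$ and takes distinct values on distinct cosets. The coset $xU$ contributes $\sum_{z\in U}\psi(xg(x^\ell)z)$ to $n-2\wt(c_g)$. This equals $\ell$ on the at most $\deg g$ cosets where $g(x^\ell)=0$. On every other coset it is at most $\eps\ell/2$ in absolute value. Thus
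\[
|n-2\wt(c_g)|\leq\ell\deg g+\eps n/2\leq\eps n .
\]
In particular $c_g\neq0$, so $g\mapsto c_g$ is injective. The dimension is $m(\lfloor\eps n/(2\ell)\rfloor+1)$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix a real number $w\geq6$, and let $v$ be the largest even integer less than $(3w-1)/4$. For every sufficiently large multiple $m$ of $v(v^2-1)$, there is an $n^{-1/w}$-balanced binary cyclic code of length $n=2^m-1$ and dimension
\[
k\;\geq\; n^{1-\frac1w-\frac3{v+1}}\;\geq\; n^{1-\frac1w-\frac4{w-2}} .
\]
\end{theorem}

\begin{proof}
Since $w\geq6$, we have $v\geq4$. Write $m=fv(v^2-1)$, let $U$ be the subgroup of Corollary~\ref{cor:subgroup}, and set $\eps=n^{-1/w}$. By \eqref{eq:Uv}, $\beta(U)\leq2^{3v^2/4}\,n^{-1/w_0}$, where
\[
w_0=\frac{4v(v^2-1)}{3v^2-4}=\frac{4v}3+\frac{4v}{3(3v^2-4)}\leq\frac{4v+1}3<w .
\]
Hence $\beta(U)\leq\eps/2$ for large $m$. We also have $|U|\leq2n^{3/(v+1)}$. Lemma~\ref{lem:outer} now gives an $\eps$-balanced cyclic code with
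\[
k\geq\frac m4\,n^{1-1/w-3/(v+1)} .
\]
Finally, the maximality of $v$ means $v+2\geq(3w-1)/4$. So $v+1>3(w-2)/4$, that is, $3/(v+1)<4/(w-2)$.
\end{proof}

The code is fully explicit. It is spanned by the traces of the monomials with exponents $1,1+\ell,1+2\ell,\dots$ up to $1+\eps n/2$, where $\ell$ is given by \eqref{eq:order} with $u=v-1$ and $p=v+1$. Combining Theorem~\ref{thm:main} with Proposition~\ref{prop:upper} gives the following.

\begin{corollary}\label{cor:order}
For every $w\geq6$,
\[
2\;\leq\; w\bigl(1-\kappa(w)\bigr)\;\leq\;5+\frac8{w-2}.
\]
\end{corollary}

\subsection{Lengths Superpolynomial in $1/\eps$}

Each additional pair of subfields in Theorem~\ref{thm:subgroup} multiplies the degree of the field by a large factor, and it costs only a fixed power of $\eps$ in the rate.

\begin{theorem}\label{thm:long}
For every integer $t\geq1$ there is $\eps_0>0$ with the following property. For each $0<\eps<\eps_0$ there are an integer $m\geq(\log\frac1\eps)^{1+t/2}$ and an $\eps$-balanced binary cyclic code of length $2^m-1$ with rate at least $\eps^{20t+11}$.
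\end{theorem}

\begin{proof}
Let $L=\log(1/\eps)$ and $V=2\sqrt L$. For small $\eps$, the prime number theorem provides distinct primes $u,v,p_1,\dots,p_t$ between $V$ and $1.1V$. Apply Theorem~\ref{thm:subgroup} with $q=4$. The field is $\F_{2^m}$ with
\[
m=2uvp_1\cdots p_t\geq V^{t+2}\geq L^{1+t/2}.
\]

By \eqref{eq:Rbounds}, each $R(u,v,p_r)$ is at least $V^2/3=4L/3$. Hence $\beta(U)\leq t\eps^{4/3}$, which is at most $\eps/2$ for small $\eps$. The group $U$ is a product of $2t+1$ groups, each of order at most $4^{1.21V^2}\leq\eps^{-10}$. Lemma~\ref{lem:outer} gives rate at least $\eps/|U|\geq\eps^{20t+11}$.
\end{proof}

\subsection{Cyclic Codes for $n-2d$ Just Above $n^{2/3}$}

For small $w$ we use a different subgroup, whose character sums are small from above and may be large and negative. The next lemma is the classical semiprimitive case of the weight problem for irreducible cyclic codes \cite{bm}. The parameters are those of Sidel'nikov's codes \cite{sidelnikov}, which are cited in \cite{pmp} for the range $n-2d\approx n^{1/3}$. We include the short proof.

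\begin{lemma}\label{lem:ovoid}
Let $U\leq\F_{q^4}^*$ have order $(q-1)(q^2+1)$. Then $\sum_{z\in U}\psi(az)\leq q-1$ for every $a\in\F_{q^4}^*$.
\end{lemma}

\begin{proof}
Since $q$ is even, $q-1$ and $q^2+1$ are coprime, and $U=\F_q^*\times\mu_{q^2+1}$. Summing over $\F_q^*$ first shows that the sum is $qZ-(q^2+1)$, where $Z$ counts the $z\in\mu_{q^2+1}$ with $\Tr_{\F_{q^4}/\F_q}(az)=0$.

The substitution $z=y^{q-1}$ permutes $\mu_{q^2+1}$. Using $y^{q^2}=y^{-1}$, we obtain
\[
y^{q+1}\Tr_{\F_{q^4}/\F_q}(ay^{q-1})=a^{q^3}y^{2q+2}+ay^{2q}+a^{q^2}y^2+a^q .
\]
This is a polynomial of degree $q+1$ in $y^2$, and squaring is injective. So $Z\leq q+1$.
\end{proof}

\begin{proposition}\label{prop:ovoid}
Let $N$ divide $q^4+1$, let $n=(q-1)(q^2+1)N$, and let $3/q^2\leq\eps<1$. There is a binary cyclic code of length $n$ with $n-2d\leq\eps n$ and $k\geq\eps n/q^3$.
\end{proposition}

\begin{proof}
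Put $Q=q^4$ and $A=\lfloor\eps N/3\rfloor$, and let $U$ be as in Lemma~\ref{lem:ovoid}. Consider the Laurent polynomials
\[
g(T)=\sum_{|i|\leq A}b_iT^i,\qquad b_i\in\F_{Q^2},\quad b_{-i}=b_i^Q .
\]
They form an $\F_Q$-space of dimension $2A+1$, and they map $\mu_N$ into $\F_Q$. The space is invariant under $T\mapsto\zeta T$ for $\zeta\in\mu_N$. A nonzero member has at most $2A$ zeros in $\mu_N$.

Define $c_g(z,y)=\Tr(zg(y))$ for $(z,y)\in U\times\mu_N$, with the trace taken from $\F_Q$. These words form a linear code invariant under translation by $U\times\mu_N$. This group is cyclic, because $|U|$ divides $Q-1$, $N$ divides $Q+1$, and $Q$ is even. For $g\neq0$, Lemma~\ref{lem:ovoid} gives
\[
n-2\wt(c_g)\leq2A|U|+(q-1)N\leq\frac{2\eps n}3+\frac n{q^2+1}\leq\eps n .
\]
So $g\mapsto c_g$ is injective, and $k=(2A+1)\log Q\geq4\eps N/3\geq\eps n/q^3$.
\end{proof}

\begin{theorem}\label{thm:small}
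For $3<w\leq7/2$ we have $\kappa(w)\geq1-\frac5{2w}$. For $w>7/2$ we have $\kappa(w)\geq\frac47-\frac1w$.
\end{theorem}

\begin{proof}
Call $\theta\in[0,4]$ \emph{admissible} if, along some sequence $q\to\infty$, the number $q^4+1$ has a divisor $N=q^{\theta+o(1)}$. Suppose that $\theta$ is admissible and $3+\theta<2w$. In Proposition~\ref{prop:ovoid} we then have $n=q^{3+\theta+o(1)}$, so $\eps=n^{-1/w}$ exceeds $3/q^2$ for large $q$. It follows that
\begin{equation}\label{eq:theta}
\kappa(w)\geq1-\frac1w-\frac3{3+\theta}.
\end{equation}
The value $\theta=4$ is admissible, which proves the claim for $w>7/2$.

For the other range, it suffices to show that the admissible values are dense in $[0,4]$. We can then let $\theta$ increase to $2w-3$ in \eqref{eq:theta}.

Fix an odd integer $b$, and put $q=2^{bf}$ and $y=2^{4f}$ with $f\to\infty$. In terms of cyclotomic polynomials and Euler's function,
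\[
q^4+1=y^b+1=\prod_{e\mid b}\Phi_{2e}(y),\qquad \Phi_{2e}(y)=q^{4\varphi(e)/b+o(1)} .
\]
The partial products give admissible values running from $0$ to $4$ in steps of at most $4\varphi(b)/b$. Taking $b$ to be the product of the first several odd primes makes $\varphi(b)/b$ arbitrarily small.
\end{proof}

\subsection{Numerical Results}

Table~\ref{tab:exponents} lists some exponents. In its last three rows we use the bound $1-1/w-3/(v+1)$ of Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering
\caption{Bounds on $\kappa(w)$, to three decimal places}
\label{tab:exponents}
\begin{tabular}{c|c|c|c}
$w$ & $\kappa_0(w)$ from \eqref{eq:kappa0} & this paper & upper bound $1-2/w$\\ \hline
$3.5$ & $0.214$ & $0.286$ & $0.429$\\
$12$  & $0.500$ & $0.583$ & $0.833$\\
$25$  & $0.640$ & $0.802$ & $0.920$\\
$100$ & $0.810$ & $0.950$ & $0.980$
\end{tabular}
\end{table}

\begin{remark}
Our constructions give $\kappa(w)>\kappa_0(w)$ for every $w>3$. For $3<w<21/2$ this follows from Theorem~\ref{thm:small}. For $w\geq12$ it follows from Theorem~\ref{thm:main}, since then $2/w+4/(w-2)<2/\sqrt w$.

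For the remaining interval, take $t=1$ and $(u,v,p)=(5,7,9)$ in Theorem~\ref{thm:subgroup}. The field has $q^{315}$ elements, $|U|=O(q^{123})$, and the choice $h=9$ shows that $R(5,7,9)\geq33$. Lemma~\ref{lem:outer} yields $\kappa(w)\geq64/105-1/w$ for $w>315/33$. On $21/2\leq w\leq12$ this exceeds $\kappa_0(w)=2/3-2/w$. We have not tried to optimize the exponent for moderate $w$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

At distance $n/2-O(n^{1-1/w})$ with $w$ large and fixed, and for infinitely many lengths $2^m-1$, the dimension of the cyclic codes of \cite{pmp} can be raised from polylogarithmic to $n^{1-(5+o(1))/w}$. It cannot be raised beyond $O(n^{1-2/w}\log n)$. In this regime, requiring a code to be cyclic costs at most a fixed power of $\eps$ in the rate.

The constant remains open, and it is possible that $\kappa(w)=1-2/w$. By Remark~\ref{rem:sharp}, a better analysis of our subgroups will not reduce their bias, so other subgroups would be needed to lower the constant $5$ through Lemma~\ref{lem:outer}. That lemma cannot take the constant below $3$, because Parseval's identity gives $\beta(U)\geq(2|U|)^{-1/2}$ for every proper subgroup $U$. A second question concerns $w=3$, the case treated in detail in \cite{pmp}. There we know only that $1/6\leq\kappa(3)\leq1/3$.

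\appendices

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

For an affine algebraic set $W$ over $\overline{\F}_q$, let $\deg W$ be the sum of the degrees of its irreducible components. We use two standard facts.
\begin{enumerate}
\item For a monomial order refining the total degree, the zero sets of an ideal and of its ideal of leading monomials have the same dimension \cite[Ch.~9, \S3]{clo}.
\item The B\'ezout inequality $\deg(W\cap W')\leq\deg W\cdot\deg W'$ holds for all affine algebraic sets $W,W'$ \cite[Thm.~1]{heintz}.
\end{enumerate}

We claim that an algebraic set $W\subseteq\overline{\F}_q^{\,D}$ of dimension at most $e$ contains at most $q^e\deg W$ points of $\F_q^D$. We argue by induction on $e$, and by summing over components we may assume that $W$ is irreducible. The claim is clear if $W$ is a point. Otherwise some coordinate is nonconstant on $W$. Fixing that coordinate to each of the $q$ values in $\F_q$ gives $q$ algebraic sets of dimension at most $e-1$. Each has degree at most $\deg W$ by the second fact, and the claim follows.

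The leading monomials of $G_1,\dots,G_R$ involve disjoint sets of variables, so their common zero set is a union of coordinate subspaces of codimension $R$. By the first fact, the common zero set of $G_1,\dots,G_R$ has dimension at most $D-R$. The same holds for its preimage $W$ under $\Lambda$. As $W$ is cut out by $R$ quadrics, the second fact gives $\deg W\leq2^R$. The claim completes the proof. \hfill$\square$

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

For $B\subseteq\{0,1\}^n$, let $\lambda_B$ be the largest adjacency eigenvalue of the subgraph of the cube induced by $B$. Navon and Samorodnitsky \cite[Prop.~1.1]{ns} proved that a code of distance $d$ has at most $n|B|$ words whenever $\lambda_B\geq n-2d+1$; see also \cite[Sec.~IV-A]{pmp}.

Let $B$ be the Hamming ball of radius $r=\lceil8n^{1-2/w}\rceil$. For large $n$ we have $r\leq n/2$. The words of weights $r-1$ and $r$ span a biregular bipartite graph with degrees $n-r+1$ and $r$. Therefore
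\[
\lambda_B\geq\sqrt{r(n-r+1)}\geq\sqrt{rn/2}\geq2n^{1-1/w}\geq n-2d+1 .
\]
The code thus has at most $n|B|\leq(n+1)^{r+1}$ words. \hfill$\square$

\end{document}
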